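# A Data-Rate Theorem for Pessimism-Modulated Dynamics Beliefs in Deterministic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The pessimism-modulated dynamics belief (PMDB) evaluates a policy by drawing $N$ dynamics models at every step and following the $k$th worst. We ask when this evaluation is actually pessimistic in deterministic continuous control. There, sampled transitions are singular to the true one, and Lipschitz simulation bounds for unstable systems grow exponentially with the horizon $H$. We show that the answer is governed by an entropy.

Consider a Lipschitz reward and a sufficiently narrow Gaussian belief around a smooth closed-loop model whose error is at most $\beta$ standard deviations. Let $h$ be the peak local entropy of the model along the true trajectory, and let $-m$ be the expected $k$th smallest of $N$ standard normals. If $m^2$ exceeds $\beta^2+2h$ by an explicit margin, PMDB gives a lower bound on the true return, up to a chosen tolerance and a term linear in the belief width. The horizon enters only logarithmically. The threshold $m^2=\beta^2+2h$ is asymptotically exact when the instability is spread over many weakly unstable directions. For arbitrary instability, $\log(N/k)\approx h+\beta^2/2$ suffices, up to terms involving $\log H$. For linear models with time-dependent rewards, no way of generating candidates works at long horizons if $\log(N/k)$ is below the entropy.

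Finally, we modify the game to use two candidates in $O(d+\log H)$ rounds per step, where $d$ is the state dimension. This gives a guarantee for unrestricted policy optimization in deterministic systems with a fixed Lipschitz constant.

## 1 Introduction

Model-based offline reinforcement learning (RL) optimizes a policy inside a learned model. This is safe only if the model does not promise much more than the environment delivers. Reward penalties [2, 3] and worst-case transitions [5] are the two standard protections. Guo, Shao and Geng [1] proposed a third. At each step of an alternating Markov game (AMG), a secondary player draws $N$ transitions from a belief and picks the one with the $k$th smallest value. With $N=10$ and $k=2$, they observed on locomotion benchmarks that the game return follows the true return from below.

Their theory describes the game, but does not compare it with the environment. In deterministic continuous control the usual comparisons are unavailable. The true transition is a point mass, so it almost surely lies outside the convex hull of the sampled transition laws, and at total variation distance one from each. Wasserstein bounds need the Lipschitz constant of the value function. That constant can be exponential in the horizon, or infinite, when the system is unstable [4].

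The difficulty is real. We will see that the game can overestimate the return by almost its entire range even when the belief is centered at the *exact* dynamics. The noise injected by sampling is amplified until the simulated system reaches rewards that the real one never sees.

The secondary player can prevent this by keeping the simulated state near the true trajectory. Its only tool is a choice among $N$ random perturbations, so it faces a control problem with a limited data rate. We determine the rate it needs.

- **Sufficiency (Theorem 2).** Assume a smooth closed-loop model, a Lipschitz reward and a narrow Gaussian belief. The game is approximately pessimistic once $m^2$ exceeds $\beta^2+2h$ by an explicit margin. The true dynamics need not be continuous.
- **Sharpness (Theorem 3 and Corollary 1).** In the limit of many weakly unstable directions, the worst-case overestimation jumps from $0$ to $1$ exactly at $m^2=\beta^2+2h$.
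- **A limit on all beliefs (Theorem 4).** For linear models with time-dependent rewards and long horizons, every belief and every fixed ensemble needs $\log(N/k)$ at least equal to the entropy. Gaussian beliefs attain this to first order when the entropy is large compared with $\log H$.
- **Policy optimization (Theorem 5).** Two candidates suffice if the choice is repeated $O(d+\log H)$ times per step and the policy is deployed through a simulated copy of the state. This needs only Lipschitz deterministic dynamics, a Lipschitz reward, and a model that is accurate on a trusted set.

All proofs are in Appendix A.

## 2 Preliminaries

**Deterministic control.** States lie in $\mathbb R^d$ and evolve by $s_{t+1}=f(s_t,a_t)$ from a fixed $s_0$. Rewards $r_t(s,a)\in[0,1]$ may depend on time. A policy $\pi$ maps states to actions, and all maps and sets are Borel. The true return is
$$J(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t r_t(s_t,\pi(s_t))\in[0,1].$$
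Given a tolerance $\delta\in(0,1)$, we write
$$H=\frac1{1-\gamma},\qquad T=\lceil H\log(2/\delta)\rceil,\qquad x=\log(12T/\delta).$$
Thus $\gamma^T\le\delta/2$ and $6Te^{-x}=\delta/2$. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$. The symbols $g,g_i$ denote independent standard Gaussian vectors.

**Dynamics belief.** The offline data supply a mean model $\hat f$, an invertible matrix field $\Gamma(s,a)$, a width $\sigma>0$, and a trusted set $\mathcal C$ of state-action pairs. A draw from the belief predicts the next state $\hat f(s,a)+\sigma\Gamma(s,a)g$. As in [3], simulation stops on leaving $\mathcal C$, which allows partial coverage. One may take $\mathcal C$ to be everything.

**Alternating Markov game.** Fix $1\le k\le(N+1)/2$, and let $\lfloor\min\rfloor_i^k$ denote the $k$th smallest of $N$ numbers. We allow the perturbation to be assembled in $M$ rounds, each with $N$ fresh candidates. One round acts on functions by
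$$(\mathcal R\phi)(\xi)=\mathbb E\,\lfloor\min\rfloor_i^k\,\phi\big(\xi+g_i/\sqrt M\big).$$
With $a=\pi(s)$ and $\phi(\xi)=V_{t+1}(\hat f(s,a)+\sigma\Gamma(s,a)\xi)$, the game value satisfies
$$V_t(s)=\mathbf 1\{(s,a)\in\mathcal C\}\Big[(1-\gamma)r_t(s,a)+\gamma(\mathcal R^M\phi)(0)\Big].\tag{1}$$
The operator $\mathcal R$ is monotone and commutes with adding constants. Hence (1) is a contraction with a unique bounded solution, which takes values in $[0,1]$. Set $J_{\rm AMG}(\pi)=V_0(s_0)$. For $M=1$ and no stopping, this is the game of [1].

If $Z_{k:N}$ is the $k$th smallest of $N$ independent standard normals, define
$$m=m_{N,k}=-\mathbb E Z_{k:N}\ge0.$$
For example, $m_{2,1}\approx0.564$ and $m_{10,2}\approx1.001$.

**Robust MDP.** Let $J_{\rm rob}(\pi;\rho)$ be the infimum of the return, stopped on leaving $\mathcal C$, over all sequences from $s_0$ that satisfy $|s_{t+1}-\hat f(s_t,\pi(s_t))|\le\rho$.

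## 3 The Data Rate of Pessimism

### 3.1 Formulation

Fix $\pi$ and let $(s_t)$ be its true trajectory. Write $F(s)=\hat f(s,\pi(s))$, $G(s)=\Gamma(s,\pi(s))$ and $G_t=G(s_t)$, with $G_{-1}=G_0$.

**Assumption 1.** There are constants $L\ge1$ and $\ell,\beta\ge0$ with the following properties.

1. The Jacobian $DF$ and the field $G$ are $L$-Lipschitz, $\|G\|\le1$, and $\|G^{-1}\|\le L$.
2. Each map $s\mapsto r_t(s,\pi(s))$ is $\ell$-Lipschitz.
3. Call $t$ *covered* if $s_t$ is within distance $1/L$ of $\{s:(s,\pi(s))\in\mathcal C\}$. At every covered time, the standardized model error
$$b_t=(\sigma G_t)^{-1}\big(F(s_t)-s_{t+1}\big)$$
satisfies $|b_t|\le\beta$.

At covered times, let $A_t=G_t^{-1}DF(s_t)G_{t-1}$ be the Jacobian in the coordinates of the belief. At other times, set $A_t=0$ and $b_t=0$. For a resolution $q\in(0,1]$, define
$$P_T=qI,\qquad P_t=qI+A_t^\top P_{t+1}(I+P_{t+1})^{-1}A_t\quad(1\le t<T),\tag{2}$$
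$$h=\max_{1\le t\le T}\tfrac12\log\det(I+P_t),\qquad p=\max_{1\le t\le T}\|P_t\|.$$
We call $h$ the *peak local entropy*. It measures total instability, while $p$ measures the instability of the single worst direction. Both are defined from the Jacobians of the learned model. The following standard Riccati facts explain the name and show that neither quantity grows with the horizon when the Jacobians are bounded.

**Proposition 1 (Local Entropy).**

1. If $\|A_t\|\le\lambda$ for all $t$, where $\lambda\ge1$, then $p\le\lambda^2-1+q+\sqrt q$ and $h\le\frac d2\log(1+p)$.
2. If $A_t\equiv A$, then $P_t\preceq P^{(q)}$ for a matrix $P^{(q)}$ independent of $T$. As $q\downarrow0$, this matrix decreases to a solution $P_A\succeq0$ of $P=A^\top P(I+P)^{-1}A$, and
$$\tfrac12\log\det(I+P_A)=h(A):=\sum_{|\lambda_i(A)|>1}\log|\lambda_i(A)|.$$

### 3.2 Pessimism above the Threshold

For $k>1$ the secondary player does not minimize, so we cannot simply prescribe a good strategy for it. The next inequality removes this obstacle. Against convex costs, the player does at least as well as a controller that shifts the mean of the noise by any vector of length at most $\sqrt M\,m$.

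**Theorem 1 (Selection Dominates Bounded Control).** Let $\Phi:\mathbb R^d\to[0,\infty)$ be convex with at most exponential growth. For every $u$ with $|u|\le\sqrt M\,m$,
$$(\mathcal R^M\Phi)(0)\le\mathbb E\,\Phi(g+u).$$

The game value itself is generally not convex. We apply Theorem 1 to a convex upper bound on it, built around the true trajectory.

**Theorem 2 (Data-Rate Theorem).** Let Assumption 1 hold and fix $q\in(0,1]$. Put
$$R=5\sqrt{(1+p)(d+\beta^2+x)/q},\qquad h_\beta=h+\beta^2/2,$$
and suppose $\sigma\le1/(4L^2R^4)$. Assume one of the following:

- **(a)** $\sqrt M\,m\ \ge\ \sqrt{\beta^2+2(1+p)h}+2\sqrt{px}$;
- **(b)** $M=1$ and $\log(N/k)\ \ge\ h_\beta+6\sqrt{h_\beta x}+5x$.

Then
$$J_{\rm AMG}(\pi)\ \le\ J(\pi)+\ell\sigma R+\delta .$$

Given $\beta$, $h$ and $p$, neither (a) nor (b) involves the dimension. The horizon enters only through $x$. In particular, $\sigma$ need not be exponentially small in $H$.

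**Remark 1** (Relation to Robust MDP). The proof uses $f$ only through the sequence $(s_t)$. Suppose $\Gamma=I$ and $\mathcal C$ is everything. If the hypotheses hold uniformly over sequences with model error at most $\beta\sigma$, then $J(\pi)$ can be replaced by $J_{\rm rob}(\pi;\beta\sigma)$. For $M=1$ and small $px$, the game therefore certifies a robust radius of about $\sigma\sqrt{m^2-2h}$. The amount $2h$ is spent on containing the game's own sampling noise.

### 3.3 Failure below the Threshold

The examples in this subsection have a single action, $s_0=0$, and no stopping.

**Theorem 3 (Failure of Gaussian Beliefs).** Let $A$ be any matrix with $p_A:=\|P_A\|\le1$. On states $s=(y,w)$ with $y\in\mathbb R$, take
$$f(y,w)=(y,Aw),\qquad \hat f(y,w)=(y+\beta\sigma,Aw),\qquad r(s)=\min(1,|s|),$$
with $\Gamma=I$, $M=1$ and $\sigma\le1$. Suppose that, for some $\Delta>0$,
$$(1+p_A)m^2+\sqrt{8p_A\,h(A)\log N}+\Delta\ \le\ \beta^2+2h(A).$$
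Then $J=0$, whereas
$$J_{\rm AMG}\ge1-\frac{C}{H\sigma^2}.$$
If $\beta=0$, so that the mean model is exact, then also
$$J_{\rm AMG}\ge1-\frac{C\log(2/\sigma)}{H\,p_{\min}},$$
where $p_{\min}$ is the smallest positive eigenvalue of $P_A$. The constant $C$ depends only on $\Delta$ and on upper bounds for $m$, $\beta$ and $h(A)$.

Thus, when the entropy alone is above the threshold, pessimism requires a belief that is exponentially narrow in the horizon. Since $C$ does not depend on the dimension, Theorems 2 and 3 combine into a zero–one law.

**Corollary 1 (Exact Threshold).** Fix $N$, $k$, $\beta\ge0$ and $h_0>0$. In dimension $d$, take $M=1$, $\sigma=d^{-10}$ and $H=\sigma^{-3}$. Let $\mathcal E_d$ be the supremum of $J_{\rm AMG}-J$ over all instances that satisfy Assumption 1 with $L=\ell=1$, $\Gamma=I$ and $\|DF\|\le e^{h_0/d}$. Then
$$\lim_{d\to\infty}\mathcal E_d=\begin{cases}0,& m_{N,k}^2>\beta^2+2h_0,\\[2pt] 1,& m_{N,k}^2<\beta^2+2h_0.\end{cases}$$

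For the default $(N,k)=(10,2)$ and an exact mean model, the threshold is about half a nat of entropy per step.

One might hope to avoid the entropy cost by designing a better belief. The next result rules this out for beliefs fixed independently of the reward.

**Theorem 4 (Failure of All Beliefs).** Fix a $d\times d$ matrix $A$ and $\varepsilon\in(0,1]$. Consider either the game (1), or a one-round game ($M=1$) whose $N$ candidate transition laws have an arbitrary joint distribution depending on $(t,s)$. Suppose
$$\Delta:=h(A)-M\log(N/k)>0.$$
Then there are true dynamics $f(s)=As+\theta$ with $|\theta|\le\varepsilon$, and $1$-Lipschitz time-dependent rewards, such that $J=0$ and
$$J_{\rm AMG}\ge1-\frac1H\Big(1+\frac{1+h(A)+c_A+d\log(1/\varepsilon)}{\Delta}\Big).$$
Here $c_A=\sum_{|\lambda_i|>1}\log\frac{|\lambda_i-1|}{|\lambda_i|-1}$, which vanishes when the unstable eigenvalues are real and positive.

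**Remark 2** (Candidates versus Rounds). For a linear model, choose $q$ so that $h\le h(A)+1/2$, and take $\beta=1$ and $\sigma=\varepsilon$. For small enough $\varepsilon$, Theorem 2(b) needs only
$$\log(N/k)=h(A)+O\big(\sqrt{h(A)x}+x\big).$$
Gaussian beliefs therefore match Theorem 4 to first order when $h(A)\gg x$. With one round, the number of candidates must be exponential in the entropy. With $(N,k)=(2,1)$, Theorem 2(a) needs only $M=O(1+\beta^2+(1+p)h+px)$ rounds.

## 4 Policy Optimization with Two Candidates

Theorem 2 concerns smooth policies, but an optimizer of the game may be discontinuous. We handle arbitrary policies by deploying them through a simulated state.

Take $(N,k)=(2,1)$ and $\Gamma=I$. Given $\pi$, the *guided controller* $\pi^\sharp$ keeps a simulated state $\tilde s_t$, starting from $\tilde s_0=s_0$. At step $t$ it does the following.

1. Play $a_t=\pi(\tilde s_t)$ and observe the true next state $s_{t+1}$.
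2. Start from the point $\hat f(\tilde s_t,a_t)$. In each of $M$ rounds, draw two increments $\sigma g_i/\sqrt M$ and add the one that leaves the point closer to $s_{t+1}$.
3. Call the resulting point $\tilde s_{t+1}$.

This uses $2M$ Gaussian draws per step and no value function. Let $J(\pi^\sharp)$ denote its expected true return.

**Theorem 5 (Unrestricted Policy Optimization).** Suppose that $f(\cdot,a)$ is $\lambda$-Lipschitz and $r_t(\cdot,a)$ is $\ell$-Lipschitz for all $a$ and $t$, and that $|\hat f-f|\le\varepsilon$ on $\mathcal C$, where $\varepsilon>0$. Choose
$$R_0=\sqrt d+\sqrt{2x},\qquad \sigma=\varepsilon/R_0,\qquad M=\lceil4(\lambda+1)^2R_0^2\rceil .$$
Then every policy $\pi$ satisfies
$$J_{\rm rob}\big(\pi;4(\lambda+1)\varepsilon\big)-\delta\ \le\ J_{\rm AMG}(\pi)\ \le\ J(\pi^\sharp)+\ell\varepsilon+\delta .$$
In particular, if $\hat\pi$ maximizes $J_{\rm AMG}$ to within $\delta$, then
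$$J(\hat\pi^\sharp)\ \ge\ \sup_\pi J_{\rm rob}\big(\pi;4(\lambda+1)\varepsilon\big)-\ell\varepsilon-3\delta .$$

The learned controller thus competes with every policy that performs well inside the trusted set under disturbances of size $4(\lambda+1)\varepsilon$. The loss contains no factor of $H$ or $d$, and the learned policy is not assumed stable. For fixed $\lambda>1$, the linear dependence of $M$ on $d$ is necessary. Indeed, Theorem 4 with $A=\lambda I$ shows that the upper bound on $J_{\rm AMG}$ can fail at long horizons when $M<d\log_2\lambda$.

## 5 Related Works

**Model-based offline RL.** The game and its order-statistic reweighting are due to Guo, Shao and Geng [1]. The guarantees for MOPO [2] and MOReL [3] need a total variation bound or regularity of the value function. The Lipschitz value bounds of Asadi, Misra and Littman [4] require the discounted Lipschitz constant to be below one.

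The closest work is HAMBO [5]. It proves a lower bound on the return by minimizing over an entire continuous confidence region, and it also proposes a practical adversary that chooses among finitely many models. Our results concern this second kind of adversary, and Theorem 4 applies to it. Lobo et al. [6] prove Bayesian guarantees for a quantile backup on finite state spaces, using a union bound over states.

**Control with limited information.** The quantity $h(A)$ is the classical data rate for stabilization [7, 8]; see [9] for an exact fixed-rate result. Theorem 4 adapts the volume argument of that literature. The relation between instability and minimum control power appears in [10]. In these works the designer chooses the coding or the control law. Here the candidates are random and the selection rule is dictated by the value function.

The constant $m^2/2$ is familiar as the optimal normalized progress rate of evolution strategies on the sphere function [11]. Steering a trajectory by selecting Gaussian noise is also used in diffusion codebook models [12].

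**Techniques.** Theorem 1 rests on Ehrhard's inequality [13], used through the one-dimensional convex representation also exploited in [14]. The Gaussian chain of Lemma 3 is a standard object in KL control [15]. Lemma 2 is a $k$th-minimum version of the principle that a change of measure costs exponentially many samples in the log-likelihood ratio [16]. The controller in Section 4 is an instance of control with a guide [17].

## 6 Discussion

In deterministic control, whether the AMG is pessimistic depends on a comparison of two rates: the selection power of the secondary player, and the cost of model error plus instability. This suggests choosing $(N,k)$ from the Jacobians of the learned model, and adding rounds rather than candidates when the entropy is large.

The results have limits. For nonlinear models our sufficient condition uses the peak local entropy, and the matching failures are proved only for linear and affine models. We do not know when a time average could replace the peak. The constant in Theorem 2(a) is shown to be exact only as $p\to0$. Its correction term need not be small at benchmark sizes, so we do not claim to certify the experiments in [1]. We assume the game is evaluated exactly, and we do not treat stochastic true dynamics.

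## References

[1] K. Guo, Y. Shao, Y. Geng. Model-based offline reinforcement learning with pessimism-modulated dynamics belief. NeurIPS, 2022.

[2] T. Yu et al. MOPO: Model-based offline policy optimization. NeurIPS, 2020.

[3] R. Kidambi, A. Rajeswaran, P. Netrapalli, T. Joachims. MOReL: Model-based offline reinforcement learning. NeurIPS, 2020.

[4] K. Asadi, D. Misra, M. Littman. Lipschitz continuity in model-based reinforcement learning. ICML, 2018.

[5] J. Rothfuss, B. Sukhija, T. Birchler, P. Kassraie, A. Krause. Hallucinated adversarial control for conservative offline policy evaluation. UAI, 2023.

[6] E. Lobo, C. Cousins, Y. Zick, M. Petrik. Percentile criterion optimization in offline reinforcement learning. NeurIPS, 2023.

[7] S. Tatikonda, S. Mitter. Control under communication constraints. IEEE Trans. Automat. Control, 2004.

[8] G. Nair, R. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. SIAM J. Control Optim., 2004.

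[9] V. Kostina, Y. Peres, G. Ranade, M. Sellke. Exact minimum number of bits to stabilize a linear system. arXiv:1807.07686.

[10] J. Braslavsky, R. Middleton, J. Freudenberg. Feedback stabilization over signal-to-noise ratio constrained channels. IEEE Trans. Automat. Control, 2007.

[11] H.-G. Beyer. *The Theory of Evolution Strategies*. Springer, 2001.

[12] G. Ohayon, H. Manor, T. Michaeli, M. Elad. Compressed image generation with denoising diffusion codebook models. ICML, 2025.

[13] A. Ehrhard. Symétrisation dans l'espace de Gauss. Math. Scand., 1983.

[14] G. Paouris, P. Valettas. A Gaussian small deviation inequality for convex functions. Ann. Probab., 2018.

[15] E. Todorov. Linearly-solvable Markov decision problems. NeurIPS, 2006.

[16] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. Ann. Appl. Probab., 2018.

[17] N. Krasovskii, A. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

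[18] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Theorem Proof

### A.1 Preliminaries

Let $Z$ be a standard normal variable, $\mathcal N$ its distribution function, and $\mu_d$ the standard Gaussian measure on $\mathbb R^d$. We use four known facts.

**(G1)** Ehrhard's inequality [13]. For convex sets $B_1,B_2$ of positive measure and $\alpha\in(0,1)$,
$$\mathcal N^{-1}\big(\mu_d(\alpha B_1+(1-\alpha)B_2)\big)\ge\alpha\,\mathcal N^{-1}(\mu_d(B_1))+(1-\alpha)\,\mathcal N^{-1}(\mu_d(B_2)).$$

**(G2)** By the Neyman–Pearson lemma, $\Pr(g+u\in B)\le\mathcal N\big(\mathcal N^{-1}(\mu_d(B))+|u|\big)$ for every Borel set $B$.

**(G3)** Let $Y$ be a Gaussian vector with $\mathbb E|Y|\le a$ and $\|\mathrm{Cov}\,Y\|\le b^2$, where $b>0$. Gaussian concentration [18] gives $\mathbb Ee^{\theta(|Y|-a)}\le e^{\theta^2b^2/2}$ for $\theta\ge0$. Hence the convex function
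$$c(y)=\exp\big(\sqrt{2x}\,(|y|-a)/b-2x\big)$$
satisfies $\mathbb Ec(Y)\le e^{-x}$. It exceeds $1$ when $|y|>a+b\sqrt{2x}$, so that event has probability at most $e^{-x}$. The same holds with any positive number in place of $x$.

**(G4)** For $P\succeq0$ and $\theta\ge0$, we have $\log\mathbb Ee^{-\theta(g^\top Pg-\mathrm{tr}P)}\le\theta^2\|P\|_F^2$. This follows by diagonalizing $P$ and using $\theta-\frac12\log(1+2\theta)\le\theta^2$. Consequently,
$$\Pr\big(g^\top Pg<\mathrm{tr}P-2\|P\|_F\sqrt x\big)\le e^{-x},\qquad \mathbb E\min_{i\le N}g_i^\top Pg_i\ge\mathrm{tr}P-2\|P\|_F\sqrt{\log N}.$$

**Lemma 1.** If $\psi$ is convex, then $\mathbb E\psi(Z_{k:N})\le\mathbb E\psi(Z-m)$ whenever both sides are finite.

*Proof.* The two variables have the same mean. The ratio $\varrho$ of their densities is proportional to
$$e^{mz}\,\mathcal N(z)^{k-1}(1-\mathcal N(z))^{N-k},$$
which is log-concave. So $\{\varrho\ge1\}$ is an interval.

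If the interval is unbounded, the two laws are stochastically ordered. Having equal means, they coincide. Otherwise, let $l$ be the affine function that agrees with $\psi$ at the endpoints. Then $(\psi-l)(\varrho-1)\le0$ everywhere. Integrate against the law of $Z-m$, and note that $l$ has the same expectation under both laws. ∎

**Lemma 2.** Let $X_1,\dots,X_N$ be independent with law $\mu$, let $\nu\ll\mu$ be a probability measure, and let $0\le\phi\le1$. For every $\Lambda>0$,
$$\mathbb E\lfloor\min\rfloor_i^k\phi(X_i)\le\int\phi\,d\nu+\nu\Big(\frac{d\nu}{d\mu}>\Lambda\Big)+\frac{k\Lambda}N.$$

*Proof.* Fix $y\in[0,1]$. Put $a=\mu(\phi\le y)$, $w=\min(1,\Lambda a)$ and $c=k\Lambda/N$. The $k$th smallest $U_{k:N}$ of $N$ uniform variables has mean at most $k/N$. For $a>0$, Markov's inequality gives
$$\Pr\big(\lfloor\min\rfloor_i^k\phi(X_i)\le y\big)=\Pr(U_{k:N}\le a)\ge(1-c/w)_+\ge w-c.$$
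The bound $w-c$ is trivial for $a=0$. Also, $\nu(\phi\le y)\le w+\nu(d\nu/d\mu>\Lambda)$. Combine the two bounds and integrate over $y\in[0,1]$. ∎

Write $K_t=P_t(I+P_t)^{-1}$ and $v_t(e)=-K_{t+1}A_te$. Since $z/(1+z)\le\min(1,\log(1+z))$ for $z\ge0$,
$$\mathrm{tr}K_t\le\min(d,2h),\qquad\|K_t\|\le p/(1+p).\tag{3}$$

**Lemma 3.** Let $e_0=0$ and
$$e_{t+1}=A_te_t+v_t(e_t)+(I+P_{t+1})^{-1/2}g_t\qquad(0\le t<T).\tag{4}$$
This chain is centered, with $\mathrm{Cov}(e_t)\preceq I/q$ and $\mathrm{Cov}(v_t(e_t))\preceq K_{t+1}$. If the noise in (4) is replaced by $cg_t$ for a constant $c$, both bounds hold after multiplication by $c^2(1+p)$.

*Proof.* Let $w_t=e_{t+1}-A_te_t$. Completing the square gives
$$|w_t|^2+e_{t+1}^\top P_{t+1}e_{t+1}=\big|(I+P_{t+1})^{1/2}(w_t-v_t(e_t))\big|^2+e_t^\top A_t^\top K_{t+1}A_te_t .$$
Sum over $t$ and use (2). The joint density of $(e_1,\dots,e_T)$ is then proportional to
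$$\exp\Big(-\tfrac12\sum_{t<T}|w_t|^2-\tfrac q2\sum_{t\le T}|e_t|^2\Big).$$
Its precision matrix is at least $qI$ in the coordinates $(e_t)$, and at least $I$ in the coordinates $(w_t)$. Hence $\mathrm{Cov}(e_t)\preceq I/q$ and $\mathrm{Cov}(w_t)\preceq I$. Since $\mathrm{Cov}(w_t)=\mathrm{Cov}(v_t(e_t))+I-K_{t+1}$, the second bound follows.

For the last claim, the chain is linear in its noise, and $c^2I\preceq c^2(1+p)(I+P_{t+1})^{-1}$. ∎

### A.2 Proofs for Section 3

**Proof of Proposition 1.** For part 1, let $p_*$ be the positive root of $p_*=q+\lambda^2p_*/(1+p_*)$. Backward induction gives $\|P_t\|\le p_*$. The equation reads $p_*^2=(\lambda^2-1+q)p_*+q$, so $p_*\le\lambda^2-1+q+\sqrt q$. The bound on $h$ is immediate.

For part 2, the map $P\mapsto qI+A^\top(I-(I+P)^{-1})A$ is monotone in $P$ and $q$, and is bounded by $qI+A^\top A$. Its iterates from $qI$ therefore increase to a fixed point $P=P^{(q)}$, which is monotone in $q$. The limit $P_A$ as $q\downarrow0$ solves the stated equation.

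Let $B=(I+P)^{-1}A$. Then $P\succeq qI+B^\top PB$, so $B$ has spectral radius below one. For $|z|=1$, expanding both sides shows that
$$(zI-B)^*(I+P)(zI-B)=qI+(zI-A)^*(zI-A).$$
Take log-determinants and average over the unit circle. By Jensen's formula the left side gives $\log\det(I+P^{(q)})$. By monotone convergence and Jensen's formula, the right side decreases to $2h(A)$ as $q\downarrow0$. ∎

**Proof of Theorem 1.** First let $M=1$. Define
$$\chi(y)=\mathcal N^{-1}(\Pr(\Phi(g)\le y)),\qquad\psi(z)=\inf\{y:\chi(y)\ge z\}.$$
Then $\psi(z)\le y$ if and only if $z\le\chi(y)$. So $\psi$ is nondecreasing and $\psi(Z)$ has the law of $\Phi(g)$. Applying (G1) to the sublevel sets of $\Phi$ at heights $\psi(z_1)$ and $\psi(z_2)$ gives
$$\chi\big(\alpha\psi(z_1)+(1-\alpha)\psi(z_2)\big)\ge\alpha z_1+(1-\alpha)z_2.$$
Thus $\psi$ is convex.

By (G2), for $|u|\le m$ and every $y$,
$$\Pr(\Phi(g+u)\le y)\le\mathcal N(\chi(y)+m)=\Pr(\psi(Z-m)\le y).$$
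Order statistics commute with nondecreasing maps. Lemma 1 therefore gives
$$\mathbb E\lfloor\min\rfloor_i^k\Phi(g_i)=\mathbb E\psi(Z_{k:N})\le\mathbb E\psi(Z-m)\le\mathbb E\Phi(g+u).$$

For general $M$, this case yields $(\mathcal R\Phi)(\xi)\le\mathbb E\Phi(\xi+g/\sqrt M+u/M)$. The right side is again convex in $\xi$ with at most exponential growth. Iterate $M$ times, using the monotonicity of $\mathcal R$. ∎

**Proof of Theorem 2.** Put $D=\sqrt{(1+p)(d+\beta^2+x)}\ge1$, so that $R=5D/\sqrt q$. Put $\eta=L^2\sigma R^2$, so that $\eta R^2\le1/4$. Write $r_t^\star=r_t(s_t,\pi(s_t))$.

Represent the simulated state at time $t$ as $s=s_t+\sigma G_{t-1}e$, and let $U_t(e)=V_t(s)$. The reward at $s$ is at most $r_t^\star+\ell\sigma|e|$.

Suppose $|e|\le R$. Then $|s-s_t|\le\sigma R\le1/L$, so $U_t(e)=0$ if $t$ is not covered. If $t$ is covered, Taylor's theorem shows that a perturbation $\xi$ leads to the next coordinate
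$$e'=A_te+b_t+\rho+S\xi,\qquad|\rho|\le\eta,\quad\|S-I\|\le\eta,\tag{5}$$
where $S=G_t^{-1}G(s)$, and neither $\rho$ nor $S$ depends on $\xi$.

*Case (a).* Consider the auxiliary chain
$$e_0=0,\qquad e_{t+1}=A_te_t+v_t(e_t)+(1+\eta)g_t,$$
and let
$$z_0=\sqrt{\beta^2+(1+p)\min(d,2h)}+\sqrt{2px}\ \le\ \sqrt3\,D.$$
By Lemma 3 and (3), the Gaussian vector $v_t(e_t)-b_t$ has mean square at most $(1+\eta)^2(\beta^2+(1+p)\min(d,2h))$. Its covariance has norm at most $(1+\eta)^2p$. Also, $\mathrm{Cov}(e_t)\preceq(1+\eta)^2(1+p)I/q$, and
$$(1+\eta)\sqrt{(1+p)/q}\,(\sqrt d+\sqrt{2x})\le R .$$
In particular $\mathbb E|e_t|\le R$. Applying (G3) to both vectors and adding gives a convex function $c_t\ge0$, of at most exponential growth, such that
$$\mathbb Ec_t(e_t)\le2e^{-x},\qquad c_t(e)\ge1\ \text{ if }\ |e|>R\ \text{ or }\ |v_t(e)-b_t|>(1+\eta)z_0 .$$

Define convex functions by $\Phi_T=1$ and
$$\Phi_t(e)=(1-\gamma)(r_t^\star+\ell\sigma|e|)+c_t(e)+\gamma\,\mathbb E\Phi_{t+1}\big(A_te+v_t(e)+(1+\eta)g\big).$$
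We show $U_t\le\Phi_t$ by backward induction. The claim is clear if $t=T$, if $c_t(e)\ge1$, or if $U_t(e)=0$. Otherwise (5) applies. Set $u=S^{-1}(v_t(e)-b_t-\rho)$. Since $2z_0+1\le5D=R\sqrt q$,
$$|u|\le\frac{(1+\eta)z_0+\eta}{1-\eta}\le z_0+2\eta R\sqrt q\le z_0+\frac{\sqrt q}2\le\sqrt M\,m .$$
The last step uses (a), $p\ge q$ and $x\ge1$.

Apply Theorem 1 to the convex function $\xi\mapsto\Phi_{t+1}(A_te+b_t+\rho+S\xi)$. By the induction hypothesis, the continuation value in (1) is at most
$$\mathbb E\Phi_{t+1}(A_te+v_t(e)+Sg)\le\mathbb E\Phi_{t+1}\big(A_te+v_t(e)+(1+\eta)g\big).$$
The inequality follows from Jensen's inequality and $SS^\top\preceq(1+\eta)^2I$. This completes the induction. Unrolling $\Phi_0(0)$ along the auxiliary chain gives
$$J_{\rm AMG}(\pi)\le J(\pi)+\ell\sigma R+2Te^{-x}+\gamma^T\le J(\pi)+\ell\sigma R+\delta .$$

*Case (b).* Now let $(e_t)$ be the chain (4). By Lemma 3 and (G3), $\mathbb E|e_t|\le R$ and $\Pr(|e_t|>R)\le e^{-x}$.

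Fix a covered time $t$, and abbreviate
$$K=K_{t+1},\qquad v=v_t(e_t),\qquad a=\sqrt{\beta^2+\mathrm{tr}K}\le\sqrt{2h_\beta},\qquad y=v-b_t+(I-K)^{1/2}g_t .$$
On $\{|e_t|\le R\}$, the log-density of the step (4), relative to the step (5) with standard Gaussian $\xi$, is
$$\mathcal L_t=\tfrac12\log\det(I+P_{t+1})-\tfrac12|g_t|^2+\log|\det S|+\tfrac12|S^{-1}(y-\rho)|^2 .$$
By Lemma 3, (G3), (G4) and the independence of $g_t$ from $e_t$, each of the following four bounds fails with probability at most $e^{-x}$:
$$|v-b_t|\le a+\sqrt{2x},\qquad\langle v-b_t,(I-K)^{1/2}g_t\rangle\le|v-b_t|\sqrt{2x},$$
$$g_t^\top Kg_t\ge\mathrm{tr}K-2a\sqrt x,\qquad|g_t|\le\sqrt d+\sqrt{2x}.$$
When all four hold,
$$\tfrac12(|y|^2-|g_t|^2)\le\tfrac12\beta^2+(2\sqrt2+1)a\sqrt x+3x\le\tfrac12\beta^2+6\sqrt{h_\beta x}+3x .$$
They also give $|y|\le2\sqrt{\beta^2+d}+2\sqrt{2x}\le\sqrt{12}\,D\le R-1$. Hence $|S^{-1}(y-\rho)|\le|y|+2\eta R$, and
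$$\log|\det S|+\tfrac12|S^{-1}(y-\rho)|^2-\tfrac12|y|^2\le d\eta+2\eta R^2+2\eta^2R^2\le1\le x .$$
Thus $\mathcal L_t\le\log\Lambda$, where $\log\Lambda:=h_\beta+6\sqrt{h_\beta x}+4x$. Condition (b) says that $k\Lambda/N\le e^{-x}$.

Apply Lemma 2 to $U_{t+1}$, conditionally on $e_t$, when $|e_t|\le R$. Use $U_t\le1$ otherwise. Taking expectations gives
$$\mathbb EU_t(e_t)\le(1-\gamma)(r_t^\star+\ell\sigma R)+\gamma\,\mathbb EU_{t+1}(e_{t+1})+6e^{-x}.$$
This also holds at uncovered times, where the left side is at most $e^{-x}$. Iterating up to $T$ and using $6Te^{-x}+\gamma^T\le\delta$ proves the claim. ∎

**Proof of Theorem 3.** The true state stays at $0$, so $J=0$. Abbreviate $P=P_A$, $p=p_A$, $h=h(A)$ and $K=P(I+P)^{-1}$. Then $2h\le\mathrm{tr}P\le2(1+p)h\le4h$. Measure states in units of $\sigma$, and define
$$Q(y,w)=\beta y+\tfrac12w^\top Pw,\qquad E=\tfrac12(Aw)^\top(P-K)Aw,\qquad\zeta^2=\beta^2+|PAw|^2 .$$
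Since $P-K=P^2(I+P)^{-1}=PK$ and $P=A^\top KA$,
$$E\ge\frac{|PAw|^2}{2(1+p)},\qquad\text{and}\qquad E\ge p_{\min}Q\quad\text{if }\beta=0.\tag{6}$$

*Step 1: $Q$ drifts upward.* Let $Q'$ be the $k$th smallest value of $Q$ among the candidates. Let $g_i$ be the $w$-component of the $i$th perturbation, and put $Y=\min_ig_i^\top Pg_i$. When $Q$ is expanded at the candidates, the terms linear in the perturbations are independent normals of variance $\zeta^2$. Therefore
$$Q'\ge Q+\beta^2+E+\zeta Z_{k:N}+Y/2 .\tag{7}$$
By (G4) and $\|P\|_F^2\le p\,\mathrm{tr}P$, we have $\mathbb EY\ge(\mathrm{tr}P-2\sqrt{p\,\mathrm{tr}P\log N})_+$. This bound is nondecreasing in $\mathrm{tr}P$, so
$$\mathbb EY\ge2h-\sqrt{8ph\log N}.$$
Also, $\mathbb EY^2\le3(\mathrm{tr}P)^2\le48h^2$. For $\vartheta>0$, the Cauchy–Schwarz inequality, Lemma 1 and the bound $e^{-z}\le1-z+z^2/2$ for $z\ge0$ give
$$\frac1\vartheta\log\mathbb Ee^{-\vartheta(\zeta Z_{k:N}+Y/2)}\le\zeta m+\vartheta\zeta^2-\tfrac12\mathbb EY+12\vartheta h^2 .$$
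For $\theta\in(0,1/10)$, (6) gives
$$\beta^2+E\ge\theta E+\frac{\beta^2}2+\frac{(1-\theta)\zeta^2}{2(1+p)}.$$
Insert these bounds in (7) and maximize over $\zeta$. For all $\vartheta\le\theta$,
$$\frac1\vartheta\log\mathbb Ee^{-\vartheta Q'}\le-Q-\theta E+\Big[\frac{m^2}{2\big(\frac{1-\theta}{1+p}-2\theta\big)}-\frac{\beta^2+\mathbb EY}2+12\theta h^2\Big].$$
At $\theta=0$ the bracket is at most $-\Delta/2$. Fix $\theta>0$, depending only on $\Delta$ and upper bounds for $m$ and $h$, so that it is at most $-\Delta/4$. Then
$$\mathbb Ee^{-\vartheta Q'}\le e^{-\vartheta((1+\nu)Q+\Delta/4)}\qquad(0<\vartheta\le\theta).\tag{8}$$
Here we may always take $\nu=0$. If $\beta=0$, then $Q\ge0$, and by (6) we may take $\nu=\theta p_{\min}$.

*Step 2: comparison.* Set $a_0=1$ and $\vartheta_0=\theta\sigma^2/(1+\beta)$. Define
$$\vartheta_{j+1}=\min(\theta,(1+\nu)\vartheta_j),\qquad a_{j+1}=a_j-\vartheta_j\Delta/4,\qquad\varphi_j(Q)=\min(1,e^{a_j-\vartheta_jQ}).$$
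By (8), $\mathbb E\varphi_j(Q')\le\varphi_{j+1}(Q)$. Wherever $r<1$ we have $Q\le(1+\beta)/\sigma^2$, so $1-r\le\varphi_0(Q)$ everywhere.

The function $W=(1-\gamma)\sum_j\varphi_j(Q)$ is nonincreasing in $Q$. Its $k$th largest value among the candidates is therefore its value at $Q'$. It follows that
$$(1-\gamma)(1-r)+\gamma\,\mathbb E[k\text{th largest candidate value of }W]\le W.$$
The function $1-V$ is the bounded fixed point of the monotone operator on the left. Iterating that operator from $0$ gives $1-V\le W$.

At the origin $Q=0$. With $\nu=0$,
$$\sum_j\varphi_j(0)\le e\Big(1+\frac4{\vartheta_0\Delta}\Big)\le\frac C{\sigma^2}.$$
With $\beta=0$ and $\nu=\theta p_{\min}$, the sequence $\vartheta_j$ reaches $\theta$ within $1+4\log(1/\sigma)/\nu$ steps. The remaining terms sum to at most $e(1+4/(\theta\Delta))$. This gives the second bound. ∎

**Proof of Corollary 1.** Suppose $m^2>\beta^2+2h_0$. Take $q=d^{-3}$ and $\delta=1/d$. Proposition 1 gives $p\le2h_0/d+O(d^{-3/2})$ and $h\le h_0+o(1)$. Also, $x=O(\log d)$ and $R=O(d^2)$. For large $d$, Theorem 2(a) applies to every instance and gives $\mathcal E_d\le O(d^{-8})+1/d$. The zero reward shows $\mathcal E_d\ge0$.

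Suppose $m^2<\beta^2+2h_0$. Use Theorem 3 with $A=e^{h_0/d}I_{d-1}$. Then $P_A=(e^{2h_0/d}-1)I$, so $p_A\to0$ and $h(A)\to h_0$. The hypothesis holds with a fixed $\Delta>0$ for large $d$, and $\mathcal E_d\ge1-C\sigma\to1$. ∎

**Proof of Theorem 4.** Let $E_u$ be the unstable invariant subspace of $A$, and draw $\theta$ uniformly from its ball of radius $\varepsilon$. The true trajectory is $s_t=(I+A+\dots+A^{t-1})\theta$. Take $r_t(s)=\min(1,|s-s_t|)$, so that $J=0$.

For $t\ge1$, the map $\theta\mapsto s_t$ multiplies volume in $E_u$ by
$$\prod_{|\lambda_i|>1}\frac{|\lambda_i^t-1|}{|\lambda_i-1|}\ge e^{(t-1)h(A)-c_A},$$
because $|\lambda_i^t-1|\ge|\lambda_i|^{t-1}(|\lambda_i|-1)$. Hence, for every fixed $s$,
$$\Pr_\theta(|s-s_t|<1)\le\varepsilon^{-d}e^{c_A-(t-1)h(A)}.\tag{9}$$

Let $\nu_t$ be the law of the simulated state at time $t$ when every choice is uniform among the $N$ candidates. This law does not depend on $\theta$.

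Now consider instead the player who, in each round, chooses uniformly among the $k$ candidates with the smallest continuation values. Their average is at most the $k$th smallest, so this player's expected return is at most $J_{\rm AMG}$. Each candidate is chosen with probability at most $1/k$, so the law of the state at time $t$ is at most $(N/k)^{Mt}\nu_t$. Therefore
$$1-J_{\rm AMG}\le\frac1H\sum_{t\ge0}\min\Big(1,(N/k)^{Mt}\,\nu_t\{s:|s-s_t|<1\}\Big).$$
Average over $\theta$, using (9) and the concavity of $\min(1,\cdot)$. With $a=h(A)+c_A+d\log(1/\varepsilon)$, the average of the sum is at most
$$\sum_{t\ge0}\min(1,e^{a-\Delta t})\le1+\frac{a+1}\Delta .$$
Some $\theta$ therefore satisfies the stated bound. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 5.**

*Upper bound.* The simulated trajectory of $\pi^\sharp$ is a play of the game in which one of two fresh candidates is kept in each round. The continuation value of the kept candidate is at least the smaller of the two. So the expected simulated return, stopped on leaving $\mathcal C$, is at least $J_{\rm AMG}(\pi)$.

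Suppose $(\tilde s_t,a_t)\in\mathcal C$ and $|\tilde s_t-s_t|\le\varepsilon$. Put $u=(s_{t+1}-\hat f(\tilde s_t,a_t))/\sigma$. Since $m_{2,1}>1/2$,
$$|u|\le(\lambda+1)\varepsilon/\sigma=(\lambda+1)R_0\le\sqrt M\,m .$$
Let $\Phi(\xi)=\exp\big(\sqrt{2x}(|\xi-u|-R_0)\big)$. The law of $|y+g|$ depends only on $|y|$ and is stochastically increasing in it. By induction, each $\mathcal R^j\Phi$ is a nondecreasing function of $|\xi-u|$. Keeping the closer candidate therefore attains the minimum in every round. By Theorem 1 and (G3), the total perturbation $\xi$ satisfies
$$\Pr(|\xi-u|>R_0)\le\mathbb E\Phi(\xi)=(\mathcal R^M\Phi)(0)\le\mathbb E\Phi(g+u)\le e^{-x}.$$

Now $|\tilde s_{t+1}-s_{t+1}|=\sigma|\xi-u|$. So, with probability at least $1-Te^{-x}$, the two states stay within $\varepsilon$ of each other until time $T$ or until the simulation stops. On this event, the true return is at least the simulated return minus $\ell\varepsilon+\gamma^T$, because rewards are nonnegative. Hence $J_{\rm AMG}(\pi)\le J(\pi^\sharp)+\ell\varepsilon+\delta$.

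*Lower bound.* The value $J_{\rm AMG}(\pi)$ is the expected stopped return when the candidate with the smaller continuation value is always kept. Under any selection rule, the conditional law of one step's perturbation $\xi$ is at most $2^M\mu_d$. By (G3),
$$\Pr\Big(|\xi|>\sqrt d+\sqrt{2(x+M\log2)}\Big)\le e^{-x}.$$
Since $M\le5(\lambda+1)^2R_0^2$, outside this event we have
$$\sigma|\xi|\le\varepsilon\big(1+\sqrt{10\log2}\,(\lambda+1)\big)\le4(\lambda+1)\varepsilon .$$
With probability at least $1-Te^{-x}$, the first $T$ steps therefore extend to a sequence allowed in $J_{\rm rob}(\pi;4(\lambda+1)\varepsilon)$. The later steps change the return by at most $\gamma^T$. This proves the lower bound.

The last claim follows by applying the upper bound to $\hat\pi$ and the lower bound to each competing policy. ∎
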